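# How Long a Track Can k-Anonymous Sensors Monitor?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary sensors can protect people by reporting only on groups. Kamp et al. estimate flows in this way, with anonymity that holds in expectation, and observe that accuracy collapses on long tracks. We determine how far this can be repaired when every sensor must guarantee $k$-anonymity, using public groups chosen independently of the movements. The task is to estimate the fraction of $n$ persons who pass all $\ell$ stops of a track, with small worst-case expected error. For large $n$ and $\ell\ge C\ln^4 n$, the optimal error is $\Theta(n^{-1/k})$. For $\ln^2 n\le k\le n^{o(1)}$, vanishing error is possible if and only if $\ell=o((\ln n/\ln k)^2)$. For all $\ell\ge100\ln n/\ln k$, we determine the error exponent up to constants. For fixed $\ell$ and $k=n^{\beta+o(1)}$, where $0<\beta<1$ and $1/\beta$ is not an integer, we find the exact limiting error. The lower bounds hold for all sketches and estimators in this model. The upper bounds use counts per group in a known population.

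## 1 Introduction

A basic question in mobility monitoring is how many people follow a given sequence of locations. Kamp, Kopp, Mock, Boley and May [11] answer it without storing device addresses. They hash several persons to each position of a sketch and apply inclusion-exclusion. Their privacy goal is $k$-anonymity, which they obtain in expectation. They report large errors for tracks of more than five stops and suggest that privacy may have to be lowered for longer ones.

This leaves open whether the difficulty lies in their sketch, in their estimator, or in anonymity itself. We study the last possibility. We allow every sensor an arbitrary message and require only that it cannot tell persons apart within groups of size at least $k\ge2$. The groups are public and independent of the movements. They may differ between sensors and may be correlated in any way.

Our contribution is a set of matching bounds on the smallest worst-case error $R$ of such a system, for a known population of large size $n$.

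1. **Long tracks.** For $\ell\ge C\ln^4n$ we have $R=\Theta(n^{-1/k})$, uniformly in $k$. At the level $k=5$ favoured in [11], the error is of order $n^{-1/5}$.
2. **The trade-off.** For $\ell\ge100\ln n/\ln k$ we have $ce^{-C\Phi}\le R\le Ce^{-c\Phi}$, where
$$\Phi=\frac{\ln n}{k}+\frac{\ln^2 n}{\ell\,\ln^2\!\big(e+k\ln n/\ell\big)}. \tag{1}$$
For $\ln^2n\le k\le n^{o(1)}$, the error can tend to zero exactly when $\ell=o((\ln n/\ln k)^2)$. One shared hash function, with counters in place of bits, reaches this limit.
3. **Short tracks.** Let $\ell$ be fixed and $k=n^{\beta+o(1)}$, with $0<\beta<1$ and $1/\beta\notin\mathbb N$. Then $R$ converges to the error of the best uniform approximation of the $\ell$-bit AND function by a polynomial of degree $\lceil1/\beta\rceil$.

Section 2 reviews earlier work and Section 3 defines the scenario. Section 4 constructs estimators and Section 5 proves the lower bounds. We combine them in Section 6 and discuss limitations in Section 7.

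## 2 Related Work

The method of [11] builds on Linear Counting [18]. Estimators for traffic through several locations were later given by Sun et al. [16] and, under differential privacy, by Alaggan et al. [2]. These works analyse particular sketches. On the negative side, Desfontaines et al. [9] show that accurate mergeable cardinality estimators leak membership. Aggarwal [1] shows that $k$-anonymous publication of whole records degrades in high dimension. We know of no earlier bounds on track estimation over all $k$-anonymous sensors.

The closest statistical problem is noisy population recovery, for which De et al. [7] and Polyanskiy et al. [14] obtained sharp bounds using generating functions. There, each record passes independently through a prescribed channel. In our problem the noise consists of other persons' data, it is shared within groups, and the designer chooses the groups. The main work in our lower bounds is to handle all such designs at once.

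Several tools are borrowed. Approximate inclusion-exclusion is due to Linial and Nisan [12] and Kahn et al. [10], and we use the sharp degree bound of Buhrman et al. [5] (see also de Wolf [8]). Its dual formulation through indistinguishable distributions is developed by Bogdanov et al. [3]. Moment-matching priors are a standard route to minimax bounds, see Cai and Low [6]. Lemma 3 modifies the dual polynomial of Špalek [15] by adding one node.

## 3 Application Scenario

### 3.1 Track Monitoring

A track has $\ell$ stops, each consisting of a sensor and a time interval. The population is $[n]=\{1,\dots,n\}$. The movements form a matrix $X\in\{0,1\}^{n\times\ell}$, where $X_{is}=1$ means that person $i$ is **absent** at stop $s$. The **flow** $\theta(X)$ is the fraction of rows that are zero.

A **scheme** first draws a public seed $\omega$, independently of $X$. Sensor $s$ computes a message from $\omega$, column $s$ and its own private coins. A coordinator computes $\hat\theta$ from $\omega$ and all messages. The **error** of the scheme is $\max_X\mathbb E|\hat\theta-\theta(X)|$.

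### 3.2 Guaranteed Anonymity

Fix $\omega$. Two persons are **indistinguishable** at stop $s$ if exchanging their entries in any column leaves the distribution of that sensor's message unchanged. This is an equivalence relation, and we call its classes **cells**. Following Sweeney [17], a scheme is **$k$-anonymous** if every cell has at least $k$ members, for every seed and stop. Since transpositions generate all permutations of a cell, the messages can be simulated from $\omega$ and the **counts**, that is, the numbers of absent persons in the cells.

For $2\le k\le n$, let $R=R(n,k,\ell)$ be the infimum of the error over all $k$-anonymous schemes. Appending zero columns shows that $R$ is nondecreasing in $\ell$.

For a Linear Counting sketch of length $m$, the cells are the hash buckets. At constant loadfactor $t=n/m$, a fraction of about $e^{-t}$ of the persons are alone in their cell. With the $r$ independent sketches used in [11] to reduce variance, two persons share a cell only if they collide $r$ times. The expected number of cellmates then falls to $(n-1)/m^r$. Repetition is therefore not a way to gain accuracy at a fixed level of guaranteed anonymity.

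### 3.3 Notation

We write $L=\ln n$. The letters $c,C,n_0$ denote positive absolute constants that may change between occurrences.

Let $E_d(\ell)$ be the least uniform error with which a real polynomial of degree at most $d$ approximates $\mathbf 1\{x=0\}$ on $\{0,1\}^\ell$. It is zero for $d\ge\ell$. The top Fourier coefficient gives $E_{\ell-1}(\ell)=2^{-\ell}$. For $2^{-\ell}\le\varepsilon\le1/3$, the degree needed for error $\varepsilon$ is $\Theta(\sqrt{\ell\ln(1/\varepsilon)})$ [5, 8]. Together these facts give
$$c\,e^{-Cd^2/\ell}\le E_d(\ell)\le C\,e^{-cd^2/\ell}\qquad(0\le d<\ell). \tag{2}$$

## 4 Estimating Tracks from Anonymous Counts

### 4.1 From Moments to Flows

Let $w_i=\ell^{-1}\sum_sX_{is}$ be the fraction of stops that person $i$ misses, and let $M_j=n^{-1}\sum_iw_i^j$. The counts determine $M_1$ exactly. A few further moments suffice to estimate the flow.

**Lemma 1.** *Suppose that $M_1,\dots,M_d$ can each be estimated with expected error at most $\eta$. Then $\theta$ can be estimated with expected error at most $E_d(\ell)+2\cdot22^d\eta$.*

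*Proof.* We may assume $1\le d\le\ell$. Averaging an optimal polynomial over permutations of its variables gives a univariate polynomial $P(w)=\sum_{j\le d}a_jw^j$ within $E_d(\ell)$ of $\mathbf 1\{w=0\}$ on $\{0,1/\ell,\dots,1\}$. Hence $|\sum_ja_jM_j-\theta|\le E_d(\ell)$.

Interpolate $P$ at $0,h,\dots,dh$, where $h=\lfloor\ell/d\rfloor/\ell\ge1/(2d)$. At these nodes $|P|\le2$, so Lagrange's formula gives
$$\sum_j|a_j|\le2\sum_{i=0}^d\frac{(2/h)^d}{i!\,(d-i)!}\le\frac{2(8d)^d}{d!}\le2\cdot22^d .$$
Now replace the moments by their estimates, using $M_0=1$. □

We use two elementary facts. If $\xi$ is a centred real random variable with $|\xi|\le1$, Taylor expansion gives
$$|\mathbb Ee^{z\xi}-1|\le|z|^2\,\mathbb E\xi^2\qquad(z\in\mathbb C,\ |z|\le1). \tag{3}$$
If $f$ is analytic on $|z|\le\rho$ and $\mathbb E|\hat f(z)-f(z)|\le\eta$ at every point of the circle $|z|=\rho$, then inserting $\hat f$ into Cauchy's formula estimates $f^{(j)}(0)$ with expected error at most
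$$j!\,\rho^{-j}\eta. \tag{4}$$

### 4.2 One Shared Hash Function

The first scheme keeps the architecture of [11], with a fully random hash function and a counter in each position. The moments appear as cumulants of the bucket totals.

**Proposition 1.** *If $k\ge8L$, then for every $d\ge1$ a scheme with the same cells at all stops achieves*
$$R\le E_d(\ell)+(Cd)^d\sqrt{k^{d-1}/n}.$$

*Proof.* The case $d=1$ follows from Lemma 1. For $d\ge2$ we may assume $n\ge32k\,d!$, since otherwise the bound exceeds one for suitable $C$.

Let $m=\lfloor n/(2k)\rfloor\ge8\,d!$ and $t=n/m\in[2k,4k]$. Draw a uniformly random $h:[n]\to[m]$ and report the counts of its buckets. By the Chernoff bound, some bucket has fewer than $k$ members with probability at most $me^{-t/8}\le1/n$. For such seeds we use a single cell and output zero. This adds at most $1/n$ to the error, so we analyse unrestricted $h$.

The coordinator knows $S_v=\sum_{h(i)=v}w_i$ for every bucket $v$, and also its mean $tM_1$. Put $\rho=1/(4\sqrt t)$ and
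$$F(z)=\mathbb Ee^{z(S_1-tM_1)},\qquad\hat F(z)=\frac1m\sum_ve^{z(S_v-tM_1)}.$$
By (3) and independence, $|F(z)-1|\le e^{t\rho^2}-1<1/2$ for $|z|\le\rho$.

Resampling $h(i)$ as $h'(i)$ changes $m\hat F(z)$ by $(e^{zw_i}-1)(V_{h'(i)}-V_{h(i)})$. Here $V_v$ is the $v$-th summand with person $i$ omitted from $S_v$. We have $|e^{zw_i}-1|\le2\rho$, and (3) gives $\mathbb E|V_v|^2\le e^{2\rho/m+4t\rho^2}\le2$. The Efron-Stein inequality [4] bounds the variance by half the sum of the expected squared changes. Thus
$$\mathbb E|\hat F(z)-F(z)|^2\le16n\rho^2/m^2=1/m.$$
Project $\hat F(z)$ onto the disc of radius $1/2$ around $1$ and take the principal logarithm, which is 2-Lipschitz there. This estimates $\log F(z)$ with expected error at most $2/\sqrt m$.

For $j\ge2$ we have $(\log F)^{(j)}(0)=n\kappa_jM_j$, where $\kappa_j$ is the $j$-th derivative of $\log(1+(e^z-1)/m)$ at zero. On the unit disc this function is within $4/m^2$ of $(e^z-1)/m$. Hence $|\kappa_j-1/m|\le4j!/m^2$, and $n\kappa_j\ge t/2$ for $j\le d$. By (4), we can estimate $M_j$ with expected error at most
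$$j!\,(4\sqrt t)^j\cdot\frac2{\sqrt m}\cdot\frac2t\le2\cdot8^j\,j!\sqrt{k^{j-1}/n}.$$
Lemma 1 completes the proof. □

### 4.3 Changing Companions

The second scheme gives a sampled person fresh cellmates at every stop. Their contribution is then noise with a known distribution. Write
$$y=kL/\ell,\qquad\Lambda=\ln(e+y).$$
The **main range** consists of the parameters with $k\ge30$ and $100L/\ln k\le\ell\le kL$. In this range $y\ge1$ and
$$L/\Lambda\le\ell/25. \tag{5}$$
To see this, note that $y\le y_0:=k\ln k/100$ and $e+y_0\ge e+k/30\ge k^{1/4}$. Since $y/\ln(e+y)$ is increasing, $L/(\ell\Lambda)=y/(k\Lambda)\le4y_0/(k\ln k)=1/25$.

**Proposition 2.** *In the main range, if $n\ge n_0$ and $k\le n^{1/20}$, then $R\le C\exp(-cL^2/(\ell\Lambda^2))$.*

*Proof.* Draw $m=\lceil n^{1/10}\rceil$ persons as probes. For each probe and each stop, draw $k-1$ companions. All draws are independent and uniform, and there are at most $m\ell k\le n^{1/3}$ of them. At each stop, a probe and its companions form a cell, and everybody else forms one further cell. If anyone is drawn twice, use a single cell and output zero. This costs at most $n^{-1/3}$, so we analyse independent draws.

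Summing the counts of the cells of probe $i$ gives $\ell w_i+N$. Here $N$ is independent of $w_i$ and is a sum of $(k-1)\ell$ independent Bernoulli variables. Their parameters are the column means, which the coordinator knows. It can therefore compute
$$\frac{\exp\big(z(w_i+(N-\mathbb EN)/\ell)\big)}{G(z)},\qquad G(z)=\mathbb Ee^{z(N-\mathbb EN)/\ell}.$$
The average $\hat f(z)$ over the probes is unbiased for $f(z)=n^{-1}\sum_ie^{zw_i}$.

Take $|z|=\rho:=L/(100\sqrt y)$. By (5), $\rho/\ell\le1/2$. From (3) we obtain $|G(z)|\ge e^{-2k\rho^2/\ell}$ and $G(2\operatorname{Re}z)\le e^{4k\rho^2/\ell}$. Since $k\rho^2/\ell=L/10^4$,
$$\mathbb E|\hat f(z)-f(z)|^2\le m^{-1}e^{2\rho+8k\rho^2/\ell}\le n^{-1/15}.$$

Let $d=\lfloor L/(540\Lambda)\rfloor$. By (4), each $M_j=f^{(j)}(0)$ with $j\le d$ is estimated with expected error at most $(100\sqrt y)^dn^{-1/30}$. As $\ln(2200\sqrt y)\le9\Lambda$, Lemma 1 gives
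$$R\le E_d(\ell)+2n^{-1/60}+n^{-1/3}.$$
The first term has the required size by (2). So do the others, because $L^2/(\ell\Lambda^2)\le L/25$ by (5). □

### 4.4 Tracks of Arbitrary Length

The last scheme only looks for cells whose members all complete the track.

**Proposition 3.** *For every $\ell$, a scheme with the same cells at all stops achieves $R\le4n^{-1/k}$.*

*Proof.* Note that $(3k)^{1/k}\le\sqrt6$, so the claim is trivial for $n<3k$. Otherwise choose uniformly at random $m=\lfloor n/k\rfloor-1\ge n/(3k)$ disjoint cells of size $k$. The remaining persons form one more cell. Let $Z$ be the number of the first $m$ cells with no absence at any stop, and output $(Z/m)^{1/k}$.

With $a=n\theta$, each cell contributes with probability $\pi=\binom ak/\binom nk$, and $\theta-k/n\le\pi^{1/k}\le\theta$. Two given cells both contribute with probability $\binom a{2k}/\binom n{2k}\le\pi^2$. Hence $\operatorname{Var}Z\le m\pi$, which implies $\mathbb E(\sqrt{Z/m}-\sqrt\pi)^2\le1/m$.

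For $k\ge2$ we have $|u^{1/k}-v^{1/k}|\le|\sqrt u-\sqrt v|^{2/k}$. Jensen's inequality now bounds the error by
$$m^{-1/k}+k/n\le(\sqrt6+k^{1/k})\,n^{-1/k}\le4n^{-1/k}.\qquad\square$$

## 5 The Cost of Privacy

Both lower bounds divide the population at random into **travellers**, who determine the difference in flow, and **decoys**, who add noise to their cells. We use the standard two-point argument. Below, TV denotes total variation distance.

**Lemma 2.** *Let the rows be drawn independently from $\mu_+$, or independently from $\mu_-$, where $\mu_+(0)\ge\mu_-(0)$. If the two distributions of seed and counts have distance at most $\tau$ in TV, then the scheme has error at least*
$$\tfrac12\big(\mu_+(0)-\mu_-(0)\big)(1-\tau)-\sqrt{\mu_+(0)/n}.$$

*Proof.* Integrating the triangle inequality over the common part of the two distributions gives
$$\mathbb E_+|\hat\theta-\mu_+(0)|+\mathbb E_-|\hat\theta-\mu_-(0)|\ge(\mu_+(0)-\mu_-(0))(1-\tau).$$
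Moreover, $\mathbb E_\pm|\theta(X)-\mu_\pm(0)|\le\sqrt{\mu_\pm(0)/n}$. □

### 5.1 Anonymity Hides High-Order Correlations

We first hide the difference between two populations that agree on every set of $d$ stops. Cells at different stops may overlap arbitrarily. To recover independence, we colour the persons so that no two of the same colour ever share a cell.

**Proposition 4.** *Let $0\le d<\ell$ and $b\ge1$ be integers, and let $p,\varepsilon\in(0,1)$. Put*
$$\delta=n\ell\,\mathbb P\big(\mathrm{Bin}(k,1-p)<b\big),\qquad A=\Big(\frac{e\ell}{(d+1)(b+1)}\Big)^{d+1}.$$
*Then*
$$R\ge p(1-\varepsilon)E_d(\ell)\Big(1-\delta-\sqrt{2k\ell nA/\varepsilon}\Big)-n^{-1/2}.$$

*Proof.* We may assume $A<1$. By linear programming duality, there is a function $\psi$ on $\{0,1\}^\ell$ with $\|\psi\|_1=1$ and $\psi(0)=E_d(\ell)$ that is orthogonal to all polynomials of degree at most $d$. Twice its positive part and twice its negative part are probability distributions. Mix each with the uniform distribution, giving the latter weight $\varepsilon$, and call the results $\sigma_\pm$.

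Each person is independently a traveller with probability $p$ and otherwise a decoy. Travellers draw their rows from $\sigma_\pm$, and decoys draw uniform rows. Then $\mu_+(0)-\mu_-(0)=2p(1-\varepsilon)E_d(\ell)$.

*One traveller.* Add independent $\mathrm{Bin}(b,1/2)$ noise to every coordinate of a row $x$. Relative to $Q=\mathrm{Bin}(b+1,1/2)^{\otimes\ell}$, the output $Y$ has density
$$\prod_s\big(1+(-1)^{x_s}g(Y_s)\big),\qquad g(v)=1-\frac{2v}{b+1}.$$
Under $Q$, the variables $g(Y_s)$ are independent and centred, with variance $1/(b+1)$. Let $f_\pm$ be the output densities for $x\sim\sigma_\pm$. When we expand the product, all terms of degree at most $d$ cancel in $f_+-f_-$. With $\lambda=(d+1)(b+1)/\ell>1$, orthogonality gives
$$\mathbb E_Q(f_+-f_-)^2\le4\sum_{j>d}\binom\ell j(b+1)^{-j}\le4\lambda^{-d-1}\Big(1+\frac\lambda{b+1}\Big)^\ell\le4A.$$
Since $f_\pm\ge\varepsilon$, the squared Hellinger distance $\mathbb E_Q(\sqrt{f_+}-\sqrt{f_-})^2$ is at most $A/\varepsilon$. This quantity is subadditive over products and bounds $\mathrm{TV}^2$. So $N$ independent outputs have distance at most $\sqrt{NA/\varepsilon}$ in TV.

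*All travellers.* Splitting cells only adds information, so assume that all cells have between $k$ and $2k-1$ members. With probability at least $1-\delta$, every cell contains at least $b$ decoys. Fix a seed and a set of decoys with this property.

Join two travellers if they share a cell at some stop. This graph has maximum degree at most $\ell(2k-2)$, so it has a proper colouring with at most $2k\ell$ colours. Switch the travellers from $\sigma_+$ to $\sigma_-$ one colour class at a time.

Consider the step for a class of size $N$, and condition on the rows of all other travellers. Every cell contains at most one member of the class. Different cells, at the same stop or at different stops, use different entries of $X$, so their decoy contributions are independent. The counts can therefore be simulated from $N$ independent outputs of the channel above, by adding known numbers and further independent noise. The step costs at most $\sqrt{NA/\varepsilon}$ in TV.

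By Cauchy-Schwarz, all steps together cost at most $\sqrt{2k\ell nA/\varepsilon}$. Add $\delta$ and apply Lemma 2. □

### 5.2 A Single Decoy Suffices on Long Tracks

To match Proposition 3, we must hide a traveller behind only one decoy. We must also tolerate occasional cells with no decoy. Both are possible if travellers miss only a bounded number of stops on average.

**Lemma 3.** *There is an absolute constant $B\ge1$ with the following property. For every $d\ge1$ there are distributions $\nu_\pm$ on $[0,Bd^2]$ with equal moments up to order $d$, with means at most $B$, and with*
$$\nu_+(\{0\})-\mathbb E_{\nu_-}e^{-u}\ge1/B.$$

*Proof.* Let $T=\{0,2,3\}\cup\{1,4,\dots,d^2\}$. For $v\in T$, let $\psi(v)$ be proportional to $\prod_{v'\in T\setminus\{v\}}(v'-v)^{-1}$, normalised by $\psi(0)=1$. These are divided-difference weights, so they annihilate all polynomials of degree at most $d$. For $v\ne0$,
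$$|\psi(v)|=\prod_{v'\in T\setminus\{0,v\}}\frac{v'}{|v'-v|}.$$
For $1\le j\le d$ we have
$$\prod_{1\le i\le d,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(d!)^2}{(d-j)!\,(d+j)!}\le2,$$
and hence $|\psi(j^2)|\le12/|(j^2-2)(j^2-3)|$. Both $|\psi(2)|$ and $|\psi(3)|$ are at most $3\prod_{i\ge2}(1-3/i^2)^{-1}<\infty$. Therefore $\sum_v(1+v)|\psi(v)|\le B_0$ for an absolute constant $B_0$.

The positive and negative parts of $\psi$ have the same mass, which lies in $[1,B_0]$. Normalise them to distributions. Their moments agree up to order $d$, and their means are at most $B_0$. The first has mass at least $1/B_0$ at zero, while the second is supported on $[1,\infty)$. Scale both by $\ln(2B_0)$. Then $\mathbb E_{\nu_-}e^{-u}\le1/(2B_0)$, and the claim holds for large enough $B$. □

**Proposition 5.** *If $n\ge n_0$ and $\ell\ge CL^4$, then $R\ge cn^{-1/k}$. The bound remains valid if, for each seed and stop, up to $n^{1/k}$ persons may lie in cells of size less than $k$.*

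*Proof.* Set
$$d=\lceil4L\rceil,\qquad U=Bd^2,\qquad q=\frac1{20Bd},\qquad p=\frac{n^{-1/k}}{16B},$$
and assume $\ell\ge800B^3d^4$. Each person is independently a traveller with probability $p$ and otherwise a decoy. A traveller draws a personal rate $u\sim\nu_\pm$ and misses each stop independently with probability $u/\ell$. A decoy misses each stop independently with probability $q$. By Lemma 3, for large $n$,
$$\mu_+(0)-\mu_-(0)\ge p/B,\qquad\mu_+(0)\le p+e^{-q\ell}\le2p. \tag{6}$$

*One traveller and one decoy.* Consider the sum $Y$ of their rows. Given $u$, the coordinates of $Y$ are independent, with distribution $P+(u/\ell)\Delta$ on $\{0,1,2\}$, where
$$P=(1-q,\ q,\ 0),\qquad\Delta=(q-1,\ 1-2q,\ q).$$
Let $Q=P+(U/\ell)\Delta$ and $g=\Delta/Q$. Under $Q$, the function $g$ is centred. Since $U/\ell\le1/2$, its variance satisfies
$$I\le2+\frac1q+\frac{q\ell}U,\qquad\text{so}\qquad\frac{U^2I}\ell\le\frac{2U^2}{q\ell}+qU\le\frac d{10}.$$
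Relative to $Q^{\otimes\ell}$, the two densities of $Y$ are
$$f_\pm=\mathbb E_{\nu_\pm}\prod_s\Big(1+\frac{u-U}\ell\,g(Y_s)\Big).$$
The $j$-th moments of $u-U$ under $\nu_\pm$ agree for $j\le d$ and differ by at most $U^j$ otherwise. By orthogonality,
$$\mathbb E_{Q^{\otimes\ell}}(f_+-f_-)^2\le\sum_{j>d}\binom\ell j\Big(\frac{U^2I}{\ell^2}\Big)^j\le\sum_{j>d}\frac{(d/10)^j}{j!}\le\sum_{j>d}\Big(\frac e{10}\Big)^j\le e^{-d}.$$
The two distributions of $Y$ thus have distance at most $n^{-2}$ in TV.

*Cells with a decoy.* Censor the observation by replacing the count of every decoy-free cell with zero. Condition on the seed and the set of decoys, and switch the travellers from $\nu_+$ to $\nu_-$ one at a time.

When switching person $i$, select one decoy from the cell of $i$ at each stop where there is one. Condition on all entries of $X$ except row $i$ and the selected decoys' entries at their respective stops. The selected entries are independent Bernoulli variables with parameter $q$, whether or not they belong to the same decoy. The censored counts are therefore a function of some coordinates of a vector distributed as $Y$. Each switch costs at most $n^{-2}$, so the censored observations have distance at most $1/n$.

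*Cells without a decoy.* Censoring changes the observation only if a traveller is absent at a stop where their cell has no decoy. At any one stop, the expected number of persons in decoy-free cells is at most
$$np^k+n^{1/k}p\le\frac1{8B},$$
where the second term accounts for persons in small cells. Given the set of decoys, a traveller is absent at a given stop with probability at most $B/\ell$. Summing over stops, censoring changes the observation with probability at most $1/8$ under either hypothesis.

The uncensored observations therefore have distance at most $1/4+1/n\le1/2$. Lemma 2 and (6) bound the error from below by $p/(4B)-\sqrt{2p/n}$. Since $np\ge\sqrt n/(16B)$, this is at least $p/(8B)$ for $n\ge n_0$. □

## 6 Optimal Accuracy

### 6.1 Long Tracks

Propositions 3 and 5 give the first result directly.

**Theorem 1.** *For $n\ge n_0$, $2\le k\le n$ and $\ell\ge C\ln^4n$,*
$$c\,n^{-1/k}\le R(n,k,\ell)\le4\,n^{-1/k}.$$

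The scheme attaining this rate learns only from cells in which all $k$ members completed the track. Such a cell discloses the track of each member, as in the homogeneity attack [13]. In the worst case, no other use of anonymous sensors improves the error by more than a constant factor.

### 6.2 The Trade-off between Anonymity and Length

Recall from (1) that $\Phi=L/k+L^2/(\ell\Lambda^2)$.

**Theorem 2.** *For $n\ge n_0$, $2\le k\le n$ and $\ell\ge100\ln n/\ln k$,*
$$c\,e^{-C\Phi}\le R(n,k,\ell)\le C\,e^{-c\Phi}.$$

*Proof.* We first show that $R\ge n^{-2}$. Let $X^{(j)}$ have exactly two absences: person $1$ at stop $1$, and person $j$ at stop $2$. For $j\ne1$, the flows of $X^{(1)}$ and $X^{(j)}$ differ by $1/n$. For every seed, some $j\ne1$ shares the cell of person $1$ at stop $2$, and these two inputs then produce the same counts. The expected errors on the $n$ inputs thus sum to at least $1/n$.

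*Reduction to the main range.* If $k<30$, then $L/30\le\Phi\le L$. The theorem follows from $R\ge n^{-2}$ and Proposition 3.

If $k\ge30$ and $\ell>kL$, then $L/k\le\Phi\le2L/k$, and Proposition 3 gives the upper bound. The lower bound follows by monotonicity from the one for length $\lfloor kL\rfloor$, which lies in the main range and has $\Phi\le3L/k$. So assume from now on that the parameters are in the main range.

*Upper bound.* For $k\le n^{1/20}$, take the better of Propositions 2 and 3. For $k>n^{1/20}$, either $\ell\ge L^2$ or $\Lambda\ge\ln(k/L)\ge L/40$. In both cases $\Phi$ is bounded by an absolute constant, and $R\le1/2$ suffices.

*Lower bound.* Apply Proposition 4 with
$$d=\lfloor21L/\Lambda\rfloor,\qquad b=\lceil k/2\rceil,\qquad p=\tfrac14n^{-8/k},\qquad\varepsilon=\tfrac12.$$
By (5), $d<\ell$. Since $\ell\le n^2$, we have $\delta\le n\ell\,2^kp^{k/2}\le1/n$. From $\Lambda\le\sqrt{e+y}$ and $2e(e+y)\le21y$ we get
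$$\frac{(d+1)(b+1)}{e\ell}\ge\frac{21y}{2e\Lambda}\ge\sqrt{e+y}=e^{\Lambda/2}.$$
Hence $A\le n^{-10}$. Proposition 4 gives $R\ge2\gamma-n^{-1/2}$, where $\gamma=pE_d(\ell)/8$. By (2), $\gamma\ge ce^{-C\Phi}$. If $\gamma\ge n^{-1/2}$, then $R\ge\gamma$. Otherwise $R\ge n^{-2}\ge\gamma^4$. □

This determines which track lengths can be monitored at all.

**Corollary 1.** *Let $n\to\infty$ with $\ln^2n\le k\le n^{o(1)}$. Then $R\to0$ if and only if $\ell=o((\ln n/\ln k)^2)$. In that case the shared-hash scheme of Proposition 1 has vanishing error.*

*Proof.* Let $D=L/\ln k$, so that $D\to\infty$. If $\ell=o(D^2)$, use Proposition 1 with $d=\lfloor D/8\rfloor$. Its first term vanishes by (2). Since $Cd\le k$ for large $n$, the second is at most $k^{3d/2}/\sqrt n\le n^{-5/16}$.

Otherwise $\ell\ge aD^2$ along a subsequence, for some $a\in(0,1]$. By monotonicity we may take $\ell=\lceil aD^2\rceil$. Eventually $100D\le\ell\le L^2$, and so $\Lambda\ge\ln(k/L)\ge\frac12\ln k$. Then $\Phi\le1+4/a$, and Theorem 2 bounds $R$ away from zero. □

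### 6.3 Short Tracks

For polynomially large cells, the bounds agree even in their constants.

**Theorem 3.** *Fix $\ell$ and $\beta\in(0,1)$ with $1/\beta\notin\mathbb N$. If $k=n^{\beta+o(1)}$, then*
$$\lim_{n\to\infty}R(n,k,\ell)=E_{\lceil1/\beta\rceil}(\ell).$$

*Proof.* Let $d=\lceil1/\beta\rceil$. Then $k^{d-1}/n\to0$ and $n/k^d\to0$. Proposition 1 gives $\limsup R\le E_d(\ell)$, which settles the case $d\ge\ell$.

For $d<\ell$, fix $\varepsilon\in(0,1)$ and apply Proposition 4 with $p=1-\varepsilon$ and $b=\lceil\varepsilon k/2\rceil$. We have $\delta\le n\ell e^{-\varepsilon k/8}\to0$ and $k\ell nA=O(n/k^d)\to0$. Hence $\liminf R\ge(1-\varepsilon)^2E_d(\ell)$. Let $\varepsilon\to0$. □

For example, with cells of at least $n^{0.6}$ persons, flows between two locations can be estimated with vanishing error. For three locations, the optimal error tends to exactly $1/8$.

## 7 Discussion

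Under guaranteed anonymity, a loss of accuracy on long tracks cannot be removed by a better sketch, a better estimator or more memory. For fixed $k$, the best error on long tracks is of order $n^{-1/k}$. For $\ln^2n\le k\le n^{o(1)}$, the critical track length is $(\ln n/\ln k)^2$, and adding counters to a single shared hash table is enough to reach it.

The results concern worst-case movements and large populations, and we have not optimised the constants. The lower bounds do not cover sketches that offer only expected anonymity at constant loadfactor, since these leave many persons alone in their cells. The scheme of Proposition 2 is anonymous at each sensor separately, whereas those of Propositions 1 and 3 keep the same groups along the whole track. Only the upper bound of Theorem 2 relies on changing groups.

Three questions remain open. We do not know whether one common partition attains Theorem 2 throughout its range. The length $\ln^4n$ in Theorem 1 may not be the smallest possible. Finally, our lower bounds do not apply when later sensors may regroup persons in response to earlier reports.
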